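\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\T{\mathbb{T}}
\def\ii{\mathrm{i}}
\def\d{\mathrm{d}}
\def\p{\partial}
\def\DEL{\mathrm{DEL}}
\def\pr{\mathrm{pr}}
\def\Lr{L^{\mathrm{ref}}}
\def\fu{\mathfrak{u}}
\def\fU{\mathfrak{U}}
\def\eps{\varepsilon}

\begin{document}

\title{Identification of discrete field theories from a single solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one observed field determines the discrete Lagrangian density that governs it. For scalar three-point densities we prove that any superposition of four or more independent plane waves of a dispersive linear theory suffices. It determines the Euler--Lagrange operator, up to a constant factor, on an open set among all continuously differentiable densities, and everywhere among analytic densities. With four waves the observed stencils have codimension two among all solution stencils. Three frequencies never determine a theory locally. We deduce that almost every solution of the discrete wave equation on a periodic mesh with at least six points determines the theory, for all but countably many time steps. The same holds for most small solutions of nonlinear wave equations on periodic meshes with an odd number of at least five points. Gaussian process regression on one such solution, with a suitable kernel, recovers the field equation also at stencils that the solution never approaches.
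\end{abstract}

\section{Introduction}

Wave equations and many other models of mathematical physics are Euler--Lagrange equations. One way to learn such a model from observations on a mesh is to fit a discrete Lagrangian density \cite{Qin,OO,Off}. This article asks how much a single observed field reveals about the density when no parametric form is assumed.

\paragraph{Learning from few fields}
Offen \cite{Off} conditions a Gaussian process on the stencils of just two solutions of a discrete wave equation. The resulting model predicts travelling waves, although none occur in the data. His convergence theorem yields a limit that is consistent with the closure of the observed stencils, and it makes no claim about other stencils. On a periodic mesh the linear wave equation is completely integrable. A solution stays on a torus however long it is observed, and its stencils need not fill any open part of the six-dimensional manifold of solution stencils. It is therefore not clear that a few fields carry enough information, even in principle.

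\paragraph{Ambiguity of Lagrangians}
The classical inverse problem asks for all Lagrangians of a given equation. See \cite{AD,Hen} for field theories and \cite{Gub} for ordinary difference equations. Identifiability of forced discrete mechanical systems under full actuation is discussed in \cite{Ewe}. In our setting the equation is unknown, there is no forcing, and only one solution is available.

\paragraph{Identifiability from one solution}
For finitely many unknown parameters it is classical that sufficiently many spectral lines suffice \cite{BS}. Linear partial differential equations are treated in \cite{HZZ}, and a zero-one law for finite analytic dictionaries is proved in \cite{BHOT}. Without a parametric form the known conditions are restrictive. Scholl, Bacho, Boche and Kutyniok \cite{SBBK} show that uniqueness among smooth equations requires dense data. Shumaylov et al.\ \cite{Shu} show that a continuous vector field can be discovered from one trajectory exactly when its flow is topologically transitive, and that an analytic first integral prevents discovery among analytic vector fields. They restore uniqueness in some cases using a known conservation law and a symmetry condition on the Jacobian. We show that for field theories the existence of a discrete Lagrangian density is enough prior knowledge, even when the dynamics is integrable and the data form a null set.

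\paragraph{Novelty of the article}
\begin{enumerate}
\item Four independent plane waves determine a dispersive linear theory among all nonlinear three-point theories. No genericity of the amplitudes is needed, and four is the exact threshold for local determination (Theorem~\ref{thm:main}).
\item We characterise the periodic meshes on which a solution of the linear wave equation can be locally determining. The mesh used in \cite{Off} is one of them (Theorem~\ref{thm:ring}).
\item The conclusion extends to most small solutions of nonlinear wave equations such as the discrete sine-Gordon equation (Theorem~\ref{thm:kam}).
\end{enumerate}

We view the discrete Euler--Lagrange equation, restricted to the data, as an abelian relation of a web of three families of curves in three dimensions. Such webs were studied by Blaschke and Walberer \cite{BW}; see also \cite{Pir}. The finite dimensionality of their spaces of relations is classical, and describing relations by a connection is a standard device \cite{Hnt}. The main new step is Proposition~\ref{prop:four}, which shows that the web of four plane waves has only one relation.

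\paragraph{Outline}
Section~\ref{sec:dyn} fixes notation. Section~\ref{sec:data} defines determining solutions and relates them to Gaussian process regression. Section~\ref{sec:ident} contains the main theorem, and Section~\ref{sec:wave} applies it to periodic meshes. Section~\ref{sec:sum} lists open cases. Arithmetic facts are proved in Appendix~\ref{app}.

\section{Lagrangian dynamics}\label{sec:dyn}

\subsection{Discrete Euler--Lagrange equation}

We use the notation of \cite{Off}. Let $J\subset\R$ be an open interval. A \emph{density} is a function $L\in\mathcal C^1(J^3)$. A \emph{field} $(u^i_j)_{(i,j)\in\Z^2}$ takes values in a compact subset of $J$. Its stencil at a mesh point is $\fu=(u,u^+,u_+,u^-,u^-_+,u_-,u^+_-)$, where upper signs shift $i$ and lower signs shift $j$. Put
\[
\pr_1\fu=(u,u^+,u_+),\qquad \pr_2\fu=(u^-,u,u^-_+),\qquad \pr_3\fu=(u_-,u^+_-,u).
\]
The centre $u$ is the $l$th entry of $\pr_l\fu$, and the triples share no other variable. A field \emph{solves} $L$ if
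\[
\DEL(L)(\fu):=\sum_{l=1}^3\nabla_lL(\pr_l\fu)
\]
vanishes at all of its stencils.

Throughout, the true density $\Lr$ is analytic, and $\nabla_1\nabla_2\Lr$ and $\nabla_1\nabla_3\Lr$ vanish nowhere. The set $\Sigma=\{\DEL(\Lr)=0\}\subset J^7$ is then a manifold on which the six entries other than $u^-$ are local coordinates. A \emph{solution} is a field that solves $\Lr$. We write $\hat\Omega\subset\Sigma$ for the closure of its set of stencils.

Every solution also solves each density of the form
\begin{equation}\label{eq:gauge}
L(y)=\rho\Lr(y)+F_2(y_2)-F_2(y_1)+F_3(y_3)-F_3(y_1)+c,\qquad \rho,c\in\R.
\end{equation}
This is the gauge ambiguity, which no data can remove.

\subsection{Quasi-periodic fields and plane waves}

A field is \emph{quasi-periodic with $r$ frequencies} if $u^i_j=U(S^iT^j\theta_0)$, where $U\colon G\to J$ is analytic on a finite disjoint union $G$ of $r$-dimensional tori, $\theta_0\in G$, and $S,T$ are commuting bijections that map tori to tori by translations, with all $\Z^2$-orbits dense. The stencils are then values of an analytic map $\fU\colon G\to J^7$, and $\hat\Omega=\fU(G)$. The maps $P_l=\pr_l\circ\fU$ satisfy
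\begin{equation}\label{eq:shift}
P_2\circ S=P_1=P_3\circ T.
\end{equation}

Now let $\Lr$ be a quadratic form with Hessian $(L_{lm})$, and $J=\R$. Then $\DEL(\Lr)$ is a linear form, which we extend to $\C^7$. The plane wave $\lambda^i\mu^j$ has the stencil
\[
e(\lambda,\mu)=(1,\lambda,\mu,\lambda^{-1},\lambda^{-1}\mu,\mu^{-1},\lambda\mu^{-1})
\]
at the origin. It satisfies the field equation when $(\lambda,\mu)$ is a zero of
\[
D=\DEL(\Lr)\circ e=\sum_l L_{ll}+L_{12}(\lambda+\lambda^{-1})+L_{13}(\mu+\mu^{-1})+L_{23}(\lambda^{-1}\mu+\lambda\mu^{-1}).
\]
We call $\Lr$ \emph{dispersive} if $D$ is irreducible in $\C[\lambda^{\pm1},\mu^{\pm1}]$. A \emph{wave} is a zero of $D$ with $|\lambda|=|\mu|=1$. Waves are \emph{independent} if they satisfy no non-trivial multiplicative relation in the group $(\C^*)^2$.

\section{Data-driven framework}\label{sec:data}

\subsection{Determining solutions}

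\begin{definition}\label{def:det}
A solution is \emph{determining} if there is an open set $W\subset J^7$, with $W\cap\hat\Omega$ dense in $\hat\Omega$, such that every density $L$ that it solves satisfies
\[
\DEL(L)=\rho\,\DEL(\Lr)\quad\text{on } W
\]
for some constant $\rho\in\R$.
\end{definition}

Some restriction to a set $W$ is unavoidable, because a $\mathcal C^1$ density can be changed freely at triples that the field never approaches. For analytic densities the restriction disappears.

\begin{proposition}\label{prop:analytic}
The analytic densities solved by a determining solution are all of the form \eqref{eq:gauge}.
\end{proposition}

\begin{proof}
Let $L'=L-\rho\Lr$. By analyticity, $\DEL(L')=0$ on $J^7$. Differentiation with respect to $u^+$, $u_+$ and $u^-_+$ shows that all mixed second derivatives of $L'$ vanish. Hence $L'=\sum_lF_l(y_l)$, and $\DEL(L')=0$ says that $\sum_lF_l$ is constant.
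\end{proof}

A density is often learned on a bounded window, using only the stencils inside that window. This suggests a local notion.

\begin{definition}
A stencil in $\hat\Omega$ is \emph{resolved} if each of its neighbourhoods $O$ contains a neighbourhood $O'$ such that every density with $\DEL(L)=0$ on $\hat\Omega\cap O$ has $\DEL(L)=0$ on $\Sigma\cap O'$. A solution is \emph{locally determining} if resolved stencils are dense in $\hat\Omega$.
\end{definition}

\subsection{The posterior Gaussian process}

Let $\mathcal H$ be a reproducing kernel Hilbert space that contains $\Lr$ and embeds continuously into $\mathcal C^1(\overline J{}^3)$, where $J$ has been shrunk to a bounded interval if necessary. Enumerate the stencils $\fu^{(1)},\fu^{(2)},\ldots$ of a determining solution. Let $W$ be as in Definition~\ref{def:det}. If $\mathcal H$ consists of analytic functions, take $W=J^7$. As in \cite{OffODE}, we fix the scale at a stencil $\fu_\tau\in W$ with $c_\tau:=\DEL(\Lr)(\fu_\tau)\neq0$.

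\begin{proposition}\label{prop:gp}
Condition the centred Gaussian process $\xi$ associated with $\mathcal H$ on $\DEL(\xi)(\fu_\tau)=1$ and on $\DEL(\xi)(\fu^{(k)})=0$ for $k\le M$. As $M\to\infty$, the posterior means $L^M$ satisfy $\DEL(L^M)\to c_\tau^{-1}\DEL(\Lr)$ uniformly on $W$. The posterior variance of $\DEL(\xi)(\fu)$ tends to zero for every $\fu\in W$.
\end{proposition}

\begin{proof}
Let $\Pi_M$ be the orthogonal projection onto the common kernel of the $M+1$ functionals. The posterior mean is $(1-\Pi_M)\Lr/c_\tau$. The variance is $\|\Pi_Mk_\fu\|^2$, where $k_\fu\in\mathcal H$ represents $L\mapsto\DEL(L)(\fu)$; see \cite{OS}. The kernels decrease, so $\Pi_M$ converges strongly to the projection $\Pi_\infty$ onto their intersection. An element of this intersection is solved by the field, and it has $\rho=0$ because its operator vanishes at $\fu_\tau$. Hence $\DEL(\Pi_\infty\Lr)=0$ on $W$, and $\Pi_\infty k_\fu=0$ for $\fu\in W$.
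\end{proof}

\begin{remark}
The space of the squared exponential kernel used in \cite{Off} contains no non-zero polynomial \cite{Minh}. After adding $(1+x^\top y)^2$ to that kernel, Proposition~\ref{prop:gp} applies to quadratic $\Lr$ with $W=J^7$.
\end{remark}

\section{Identifiability analysis}\label{sec:ident}

\subsection{Statement of the main theorem}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Let $\Lr$ be quadratic and dispersive. Let $r\ge4$, let $(\lambda_k,\mu_k)$, $1\le k\le r$, be independent waves, and let $A_k\in\C\setminus\{0\}$. Then
\[
u^i_j=\sum_{k=1}^r2\,\mathrm{Re}\big(A_k\lambda_k^i\mu_k^j\big)
\]
is determining and locally determining.
\item[(b)] For any $\Lr$, a quasi-periodic solution with $r\le3$ frequencies is not locally determining. If $r\le2$, it is not determining either.
\end{enumerate}
\end{theorem}

\begin{remark}
For $r=4,5$ in (a), the six coordinates of $\Sigma$ are trigonometric polynomials in fewer than six angles, so they are algebraically dependent on $\hat\Omega$. The field therefore satisfies polynomial stencil equations that do not hold on $\Sigma$. Locality of the equation alone would not give the conclusion.
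\end{remark}

\subsection{Setting: the web of a family of stencils}\label{sec:web}

A \emph{family} is an analytic map $\fU$ from a connected open subset of $\mathbb K^4$ to $\mathbb K^7$, where $\mathbb K=\R$ or $\C$. Let $U$ be its centre entry and $P_l=\pr_l\circ\fU$. Define vector fields by $X_lf=\det(\d P_l,\d f)$. Then $X_lP_l=0$, and in particular $X_lU=0$. Where $X_1,X_2,X_3$ are linearly independent, the $P_l$ are submersions and the $X_l$ frame the level sets of $U$. There we can write
\[
[X_m,X_n]=\sum_hc^h_{mn}X_h .
\]
In this section $(l,m,n)$ denotes a cyclic permutation of $(1,2,3)$. Put $t_l=c^l_{mn}$. A point is \emph{skew} if the $X_l$ are independent there and $t_1t_2t_3\neq0$.

A \emph{relation} on a skew open part of a level set of $U$ is a triple of functions with
\[
X_lf_l=0\quad(l=1,2,3),\qquad f_1+f_2+f_3=0.
\]
If $\DEL(L)\circ\fU=0$, then $f_l=\nabla_lL\circ P_l$ is a relation on every level set.

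Let $\vartheta^l$ be the coframe dual to $X_l$ on the level set, and put $a_l=X_lf_m=-X_lf_n$. Then $\d f_l=a_n\vartheta^n-a_m\vartheta^m$. Locally, relations modulo constants thus correspond to the triples $a$ for which $\eta=\d(a_l\vartheta^l)$ does not depend on $l$. Since $\d(a_l\vartheta^l)(X_m,X_n)=-t_la_l$, this condition reads
\begin{equation}\label{eq:first}
X_ma_l=c^l_{ml}a_l+t_na_n,\qquad X_na_l=c^l_{nl}a_l-t_ma_m .
\end{equation}
The identity $\d\eta=0$ gives the consequence
\begin{equation}\label{eq:div}
\sum_l\big(X_l-c^m_{lm}-c^n_{ln}\big)(t_la_l)=0 .
\end{equation}

Let $b_l=X_la_l$ and $Y=(a,b)\in\mathbb K^6$. For $h\ne l$, the identity $X_hb_l=X_lX_ha_l+[X_h,X_l]a_l$ and \eqref{eq:first} express $X_hb_l$ linearly in $Y$. Equation \eqref{eq:div} has the form $w_0Y=0$, where the row $w_0$ has the coefficient $t_l$ at $b_l$. Applying $X_l$ to it and dividing by $t_l$ expresses $X_lb_l$ linearly in $Y$ as well. Relations modulo constants therefore correspond locally to the solutions of a closed system
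\begin{equation}\label{eq:conn}
X_lY=\Gamma_lY\quad(l=1,2,3),\qquad w_0Y=0 .
\end{equation}

Let $\mathcal R$ be the smallest set of rows that contains $w_0$ and the rows of the curvature matrices
\[
X_l\Gamma_m-X_m\Gamma_l+\Gamma_m\Gamma_l-\Gamma_l\Gamma_m-\sum_hc^h_{lm}\Gamma_h ,
\]
and is closed under $w\mapsto X_lw+w\Gamma_l$. All rows of $\mathcal R$ annihilate every solution of \eqref{eq:conn}. We call a skew point \emph{rigid} if $\mathcal R$ has rank at least five there.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(a)] There is a set of real polynomials, each in finitely many derivatives of $\fU$ of positive order, such that a point is rigid if and only if one of them is non-zero there.
\item[(b)] At a skew point where $\mathcal R$ attains its maximal rank $R$, the germs of analytic solutions of \eqref{eq:conn} on the level set form a space of dimension $6-R$. The existence of a rigid point is preserved under locally invertible reparametrisation and under multiplication of $\fU$ by a non-zero constant.
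\end{enumerate}
\end{lemma}

\begin{proof}
(a) Where a given $3\times3$ minor of $(X_1,X_2,X_3)$ is non-zero, the entries of $\mathcal R$ are rational in the derivatives of $\fU$. Their denominators are products of powers of this minor and of the numerators of the $t_l$. Multiply each $5\times5$ minor of $\mathcal R$ by sufficiently high powers of these four quantities.

(b) Near such a point the common kernel of $\mathcal R$ is a vector bundle of rank $6-R$. For a section $Y$ and $w\in\mathcal R$ we have
\[
w(X_lY-\Gamma_lY)=X_l(wY)-(X_lw+w\Gamma_l)Y=0.
\]
Thus the connection $X_l-\Gamma_l$ preserves the bundle. It is flat on the bundle, and the dimension follows from the Frobenius theorem. As in (a), the points of maximal rank are open and dense if skew points exist. A rigid point therefore exists exactly when, on some non-empty open set of skew points, the germs of analytic relations modulo constants form a space of dimension at most one. This condition depends only on the three foliations.
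\end{proof}

\begin{lemma}\label{lem:local}
Let $s$ be a rigid point of a real family with values in $\Sigma$. Then $s$ has arbitrarily small open neighbourhoods $B$ with the following property. For every density $L$ with $\DEL(L)\circ\fU=0$ on $B$ there are continuous functions $\varrho,g_1,g_2,g_3$ on $U(B)$ with $\sum_lg_l=0$ and
\begin{equation}\label{eq:local}
\nabla_lL(y)=\varrho(y_l)\nabla_l\Lr(y)+g_l(y_l)\quad\text{on the open set } O_l=P_l(B).
\end{equation}
In particular, $\DEL(L)(\fu)=\varrho(u)\DEL(\Lr)(\fu)$ on the open set $\bigcap_l\pr_l^{-1}(O_l)\subset\R^7$.
\end{lemma}

\begin{proof}
Take for $B$ a box of rigid points in a chart in which $U$ is a coordinate. The continuous functions $f_l=\nabla_lL\circ P_l$ are constant along the flow of $X_l$. On each level set they form a relation in the sense of distributions. The derivation of \eqref{eq:conn} used only linear operations with analytic coefficients, so $Y$ is a distributional solution. If $Y\in H^\alpha_{\mathrm{loc}}$, then \eqref{eq:conn} gives $Y\in H^{\alpha+1}_{\mathrm{loc}}$. Hence $Y$ is smooth. By uniqueness for ordinary differential equations it is determined by its value at one point, and this value lies in a space of dimension at most one.

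The relation $f_l^{\mathrm{ref}}=\nabla_l\Lr\circ P_l$ is non-constant on every level set, because $P_1$ is a submersion and $\nabla_1\nabla_2\Lr\neq0$. Thus $f_l=\varrho(U)f_l^{\mathrm{ref}}+g_l(U)$ with $\sum_lg_l=0$. Locally, $\varrho$ is the quotient of the differences of $f_1$ and of $f_1^{\mathrm{ref}}$ between two points that depend continuously on the level. So $\varrho$ and the $g_l$ are continuous.
\end{proof}

For a quasi-periodic field, call $\theta\in G$ \emph{rigid} if, for some linear map $\iota\colon\R^4\to\R^r$, the family $s\mapsto\fU(\theta+\iota s)$ is rigid at $s=0$.

\begin{proposition}\label{prop:crit}
If every torus of $G$ contains a rigid point, then the quasi-periodic solution is determining and locally determining.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rigid}(a) and analyticity, the rigid points form an open dense set $G^*\subset G$. By Lemma~\ref{lem:local}, the stencils in $\fU(G^*)$ are resolved. This is local determination.

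For each $\theta\in G^*$ fix sets $O_l(\theta)\subset P_l(G)$ as in Lemma~\ref{lem:local}, and put
\[
W=\bigcup_{\theta\in G^*}\bigcap_l\pr_l^{-1}(O_l(\theta)).
\]
Let the field solve $L$. Then $\DEL(L)\circ\fU=0$ on $G$, and we obtain a function $\varrho_\theta$ for each $\theta\in G^*$. Suppose that $\theta,S\theta\in G^*$. By \eqref{eq:shift} and \eqref{eq:local}, near $P_1(\theta)$ we have the identity of distributions
\[
\varrho_\theta(y_1)\,\nabla_1\nabla_2\Lr=\nabla_1\nabla_2L=\varrho_{S\theta}(y_2)\,\nabla_1\nabla_2\Lr .
\]
As $y_1$ and $y_2$ are independent variables, $\varrho_\theta$ near $U(\theta)$ and $\varrho_{S\theta}$ near $U(S\theta)$ equal the same constant. The derivative $\nabla_1\nabla_3L$ gives the same conclusion for $T$.

By Baire's theorem some $\Z^2$-orbit lies entirely in $G^*$. The constants along it share one value $\rho$, and the orbit is dense. Hence the distribution $\nabla_1\nabla_2L/\nabla_1\nabla_2\Lr$ equals $\rho$ near a dense subset of $P_1(G)$. For any $\theta\in G^*$ it also equals the continuous function $\varrho_\theta(y_1)$ on the open set $O_1(\theta)\subset P_1(G)$. Therefore $\varrho_\theta\equiv\rho$, and $\DEL(L)=\rho\,\DEL(\Lr)$ on $W$.
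\end{proof}

\subsection{Four plane waves}

In this subsection $\Lr$ is quadratic and dispersive.

\begin{lemma}\label{lem:curve}
\begin{enumerate}
\item[(a)] If a linear form $\ell$ on $\C^7$ is not a multiple of $\DEL(\Lr)$, then $\ell\circ e$ vanishes at no more than six zeros of $D$.
\item[(b)] No three waves lie on a complex affine line in $\C^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Newton polygons of $D$ and $\ell\circ e$ lie in the hexagon with vertices $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$, which has area $3$. The polygon of $D$ contains $\pm(1,0)$ and $\pm(0,1)$, so no proper translate of it fits into the hexagon. If $D$ divided $\ell\circ e$, the quotient would thus be constant, which is excluded. Hence the two polynomials are coprime. By Bernstein's theorem \cite{Ber}, the number of their common zeros in $(\C^*)^2$ is at most twice the area of the hexagon.

(b) On a line $\alpha\lambda+\beta\mu=\gamma$ with $\alpha\beta\gamma\ne0$, the conditions $|\lambda|=|\mu|=1$ place $\alpha\lambda$ on two circles with different centres. This leaves at most two points. The other lines containing waves are $\lambda=c$, $\mu=c$ and $\lambda=c\mu$ with $c\neq0$. On each of them $D$ is a Laurent polynomial in one variable with exponents in $\{-1,0,1\}$. It is not zero, since $D$ is irreducible with a two-dimensional Newton polygon. So it has at most two zeros.
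\end{proof}

\begin{proposition}\label{prop:four}
Let $(\lambda_k,\mu_k)$, $1\le k\le4$, be waves which, together with their inverses, are eight distinct points. Put $p_k=e(\lambda_k,\mu_k)$ and $q_k=\overline{p_k}$. For any non-zero $A_1,\ldots,A_4\in\C$, the real family
\[
\fU(\theta)=\sum_{k=1}^4\big(A_k\mathrm e^{\ii\theta_k}p_k+\overline{A_k}\mathrm e^{-\ii\theta_k}q_k\big)
\]
has a rigid point.
\end{proposition}

\begin{proof}
Consider the complex families
\[
\fU_\eps(z)=\sum_{k=1}^4\big(z_kp_k+\eps|A_k|^2z_k^{-1}q_k\big),\qquad z\in(\C^*)^4 .
\]
We have $\fU_\eps(\sqrt\eps z)=\sqrt\eps\,\fU_1(z)$, and the substitution $z_k=A_k\mathrm e^{\ii\theta_k}$ turns $\fU_1$ into the complexification of $\fU$. A non-zero entire function does not vanish identically on $\R^4$. By Lemma~\ref{lem:rigid} it is thus enough to find a rigid point of $\fU_\eps$ for one $\eps\neq0$. We show the following.
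\begin{enumerate}
\item For $\eps=0$ the web consists of three families of parallel lines.
\item The system \eqref{eq:conn} has a limit as $\eps\to0$.
\item The solutions $a$ of the limit system are affine.
\item They form a space of dimension at most one.
\end{enumerate}

\emph{Step 1.} Let $v_k=(1,\lambda_k,\mu_k)$. By Lemma~\ref{lem:curve}(b) any three $v_k$ are independent. They satisfy one relation $\sum_k\gamma_kv_k=0$, in which all $\gamma_k\ne0$. Now $\pr_1p_k=v_k$, $\pr_2p_k=\lambda_k^{-1}v_k$ and $\pr_3p_k=\mu_k^{-1}v_k$. For $\eps=0$ the fields $X_1,X_2,X_3$ are therefore constant non-zero multiples of $(\gamma_k)_k$, $(\gamma_k\lambda_k)_k$ and $(\gamma_k\mu_k)_k$, which are independent.

Write $X_l=(\nu_{lk})_k$ for $\eps=0$. All $\nu_{lk}$ are non-zero. The matrix $(\nu_{lk})$ has rank three and kernel spanned by $(1,1,1,1)$. Hence any three of its columns $\nu_k\in\C^3$ are independent. The $p_k$ are independent too, since the kernels of $P_1$ and $P_2$ meet trivially. Choose linear coordinates $x_0=\sum_kz_k$, $x_1,x_2,x_3$ such that $X_l=\p_l:=\p/\p x_l$ for $\eps=0$.

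For $h\neq l$ the function $x_l$ vanishes on the kernel of $P_h$. So $x_l=\xi_{lh}\circ\fU_0$ for a linear form $\xi_{lh}$ in the entries of $\pr_h$. The centre $u$ and the two forms $\xi_{lh}$, $l\ne h$, are coordinates on the $h$th triple. Thus $u$ and all six $\xi_{lh}$ are coordinates on $\C^7$, and the three forms
\[
\beta_l=\xi_{lm}-\xi_{ln}
\]
are independent. They vanish on all $p_k$. The form $\beta_l$ does not involve the two non-central entries of $\pr_l$, whereas $\DEL(\Lr)$ involves each of $u^+$, $u^-$ and $u_-$. By Lemma~\ref{lem:curve}(a),
\begin{equation}\label{eq:beta}
\text{for each } l \text{ there is a } k \text{ with } \beta_l(q_k)\neq0 .
\end{equation}

\emph{Step 2.} Locally in $z$ we have $X_l=\p_l+O(\eps)$, and all structure functions are $O(\eps)$. Put
\[
y=\xi_{lm}\circ\fU_\eps,\qquad Q_l=\sum_k|A_k|^2\beta_l(q_k)z_k^{-1}.
\]
Then $X_my=0$ and $X_n(y-\eps Q_l)=0$. Evaluating $[X_m,X_n]y$ in two ways gives
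\[
\eps X_mX_nQ_l=t_lX_ly+\eps\,c^n_{mn}X_nQ_l .
\]
Since $X_ly=1+O(\eps)$, we obtain $t_l=\eps\tau_l+O(\eps^2)$ with
\begin{equation}\label{eq:tau}
\tau_l=\p_m\p_nQ_l=2\sum_k|A_k|^2\beta_l(q_k)\,\nu_{mk}\nu_{nk}\,z_k^{-3}.
\end{equation}
By \eqref{eq:beta}, no $\tau_l$ vanishes identically.

A point with $\tau_1\tau_2\tau_3\neq0$ is skew for small $\eps\ne0$. Replace $w_0$ by $w_0/\eps$, which does not change the rank of $\mathcal R$. The only divisions in the construction of the $\Gamma_l$ are then by $t_l/\eps$. Hence \eqref{eq:conn} and all rows of $\mathcal R$ extend holomorphically to $\eps=0$ near such a point. By \eqref{eq:first} and \eqref{eq:div}, a solution of the limit system on a level set of $x_0$ satisfies $b_l=\p_la_l$ and
\begin{equation}\label{eq:limit}
a_l=a_l(x_l),\qquad\sum_l\p_l(\tau_la_l)=0 .
\end{equation}
The Frobenius argument of Lemma~\ref{lem:rigid}(b) also applies to the limit system. Suppose we know that the germs of solutions of \eqref{eq:limit} form a space of dimension at most one at each point with $\tau_1\tau_2\tau_3\ne0$. Then some $5\times5$ minor of $\mathcal R$ is non-zero at some such point for $\eps=0$. It remains non-zero for small $\eps$, which proves the proposition.

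\emph{Step 3.} Let $a$ be such a germ. Freeze $x_2,x_3$ at the base point. By \eqref{eq:tau} and \eqref{eq:limit}, $\p_1(\tau_1a_1)$ is a linear combination of the functions $z_k^{-3}$ and $z_k^{-4}$. Each $z_k$ is a non-constant affine function of $x_1$, so these have rational primitives. Hence $a_1$ is rational, and so are $a_2$ and $a_3$. Equation \eqref{eq:limit} is now an identity of rational functions on the whole level set.

The four planes $H_k=\{z_k=0\}$ in the level set are distinct, and none has the form $x_l=\mathrm{const}$. Multiply \eqref{eq:limit} by $z_k^4$ and restrict to $H_k$. After division by $-6|A_k|^2\nu_{1k}\nu_{2k}\nu_{3k}$ this gives
\begin{equation}\label{eq:pole}
\sum_l\beta_l(q_k)\,a_l(x_l)=0\quad\text{on }H_k .
\end{equation}
Along $H_k$ the differential of the left-hand side is thus a multiple of $\d z_k$:
\[
\beta_l(q_k)\,a_l'(x_l)=\sigma_k\nu_{lk}\qquad(l=1,2,3).
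\]
The factor $\sigma_k$ is a function of $x_1$ alone and also of $x_2$ alone. These are coordinates on $H_k$, so $\sigma_k$ is constant. By \eqref{eq:beta}, every $a_l'$ is constant.

\emph{Step 4.} The linear map $\Psi=(a_l'\beta_l)_l\colon\C^7\to\C^3$ satisfies $\Psi(p_k)=0$ and $\Psi(q_k)=\sigma_k\nu_k$. All eight vectors lie in the six-dimensional kernel of $\DEL(\Lr)$, and the $p_k$ are independent. So the $\Psi(q_k)$ span at most two dimensions. Since any three $\nu_k$ are independent, at most two $\sigma_k$ are non-zero.

If some $\sigma_k$ were non-zero, a linear combination of the components of $\Psi$ would vanish on exactly seven of the eight vectors. This contradicts Lemma~\ref{lem:curve}(a). Hence all $\sigma_k$ vanish, and $a$ is constant by \eqref{eq:beta}. By \eqref{eq:pole}, the form $\sum_la_l\beta_l$ then vanishes on all eight vectors, so it is a multiple of $\DEL(\Lr)$. As the $\beta_l$ are independent, $a$ lies in a space of dimension at most one.
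\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (a)]
By Kronecker's theorem the field is quasi-periodic on $G=\T^r$, with $U(\theta)=\sum_k2\,\mathrm{Re}(A_k\mathrm e^{\ii\theta_k})$. Independent waves and their inverses are distinct. If only $\theta_1,\ldots,\theta_4$ vary, then $\fU$ is the family of Proposition~\ref{prop:four} plus a constant. The constant does not affect rigidity, by Lemma~\ref{lem:rigid}(a). Now apply Proposition~\ref{prop:crit}.
\end{proof}

\begin{proof}[Proof of (b)]
By \eqref{eq:shift}, the compact set $C=\pr_l(\hat\Omega)$ does not depend on $l$. Note that $\pr_1\fu$ differs from $\pr_2\fu$ and $\pr_3\fu$ whenever its entries are distinct.

Suppose first that $C$ is a null set, as it is for $r\le2$. The map $\pr_1$ is open on $\Sigma$. Every open set meeting $\hat\Omega$ therefore contains some $\fu\in\Sigma$ for which $\pr_1\fu$ lies outside $C$ and has distinct entries. Take a smooth $\varphi$ supported close to $\pr_1\fu$, with $\nabla_1\varphi(\pr_1\fu)\neq0$. The field solves $\varphi$, but $\DEL(\varphi)(\fu)\neq0$. It is thus neither determining nor locally determining.

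Now let $C$ have positive measure. The set $\hat\Omega$ is compact and subanalytic of dimension three. Outside a subset of dimension at most two it is locally a three-dimensional analytic manifold \cite{BM}. By Sard's theorem there is an open set $O$ such that $\pr_1$ maps $\hat\Omega\cap O\ne\emptyset$ diffeomorphically onto an open subset of $\R^3$. On $\hat\Omega\cap O$ we can write $u^-_++u^+_-=\psi(\pr_1\fu)$ with $\psi$ smooth. Shrink $O$ around a point of $\hat\Omega$ whose first triple has distinct entries. Then there is a smooth $\varphi$ with $\varphi(y)=y_2y_3$ on $\pr_2O\cup\pr_3O$ and $\nabla_1\varphi=-\psi$ on $\pr_1O$. On $O$ we get
\[
\DEL(\varphi)=u^-_++u^+_--\psi(u,u^+,u_+).
\]
This vanishes on $\hat\Omega\cap O$ but on no non-empty open subset of $\Sigma\cap O$. No stencil in $\hat\Omega\cap O$ is resolved.
\end{proof}

\section{Discrete wave equations on periodic meshes}\label{sec:wave}

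\subsection{Statement of results}

Consider fields with $u^i_{j+N}=u^i_j$, and the density
\[
\Lr(u,u^+,u_+)=\frac{(u^+-u)^2}{2\Delta t^2}-\frac{(u_+-u)^2}{2\Delta x^2}-V(u).
\]
We assume that $V$ is analytic with $V'(0)=0$, and that
\begin{equation}\label{eq:cfl}
v:=V''(0)>0,\qquad\Delta t^2\,(v+4/\Delta x^2)<4 .
\end{equation}
Solutions are specified by initial data $(u^{-1},u^0)\in\R^{2N}$. The linearised equation has the waves $(\lambda_k,\mu_k)=(\mathrm e^{\ii\omega_k},\mathrm e^{2\pi\ii k/N})$, $k\in\Z_N$, where
\begin{equation}\label{eq:omega}
\omega_k=2\arcsin\frac{\Delta t\,\Omega_k}{2}\in(0,\pi),\qquad
\Omega_k=\Big(v+\frac4{\Delta x^2}\sin^2\frac{\pi k}N\Big)^{1/2}.
\end{equation}
Let $r$ be the dimension of the $\Q$-span of the $\omega_k$ in $\R/\pi\Q$. Since $\omega_k=\omega_{-k}$, we have $r\le\lfloor N/2\rfloor+1$.

\begin{theorem}\label{thm:ring}
Let $V(u)=vu^2/2$. If $r\ge4$, then every solution with initial data outside a proper algebraic subset of $\R^{2N}$ is determining and locally determining. If $r\le3$, in particular if $N\le5$, no solution is locally determining. We have $r\ge4$ in each of the following cases.
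\begin{enumerate}
\item[(i)] $N\ge6$, and $\Delta t$ avoids a countable set depending on $N$, $v$ and $\Delta x$.
\item[(ii)] $N$ exceeds an absolute constant, and the parameters satisfy \eqref{eq:cfl}.
\item[(iii)] $N=20$, $v=1$, $\Delta t=1/40$ and $\Delta x=1/20$, as in \cite[Section 4.1]{Off}.
\end{enumerate}
\end{theorem}

\begin{remark}
Dispersion is essential. For $v=0$ and $\Delta t=\Delta x$, the polynomial $D$ is a multiple of $(\lambda-\mu)(1-\lambda^{-1}\mu^{-1})$. Every bounded solution is then periodic in time, and none is determining, however large $N$ is.
\end{remark}

\begin{theorem}\label{thm:kam}
Let $N\ge5$ be odd. Assume \eqref{eq:cfl} and
\begin{equation}\label{eq:nonres}
\sum_{k=0}^{(N-1)/2}n_k\omega_k\notin2\pi\Z\quad\text{for all integers } n_k \text{ with } 0<\sum_k|n_k|\le4 .
\end{equation}
For given $v$, $\Delta t$, $\Delta x$ and $V'''(0)$ there is an exceptional set of at most $N$ numbers, equal to $\{0\}$ if $V'''(0)=0$, with the following property. If $V''''(0)$ is not exceptional, then the initial data of solutions that are determining and locally determining contain a set of Lebesgue density one at $0\in\R^{2N}$.
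\end{theorem}

Condition \eqref{eq:nonres} holds for all but countably many $\Delta t$; see Appendix~\ref{app}. The theorem covers $V=1-\cos u$ and $V=u^2/2\pm u^4$. For $N=5$, the stencils of each solution that we construct form a null set in $\Sigma$, even after taking the closure.

\subsection{Proof of Theorem~\ref{thm:ring}}

\begin{proof}
Up to a unit, $D=\lambda^2-g(\mu)\lambda+1$ with
\[
g(\mu)=2-v\Delta t^2+\frac{\Delta t^2}{\Delta x^2}(\mu+\mu^{-1}-2).
\]
Since $v>0$, the zeros of $g-2$ are simple. Hence $g^2-4$ is not a square in $\C(\mu)$, and $\Lr$ is dispersive.

The general solution is
\begin{equation}\label{eq:modes}
u^i_j=\sum_{k\in\Z_N}2\,\mathrm{Re}\big(A_k\lambda_k^i\mu_k^j\big),
\end{equation}
where $A\in\C^N$ corresponds to the initial data by a real-linear isomorphism. Let $G_0\subset\T^N$ be the closed subgroup generated by $(\omega_k)_k$. It has dimension $r$. The solution is quasi-periodic on $G=G_0\times\Z_N$, with
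\[
\fU(\theta,j)=\sum_k2\,\mathrm{Re}\big(A_k\mathrm e^{\ii\theta_k}\mu_k^j\,e(\lambda_k,\mu_k)\big).
\]
For $r\le3$, apply Theorem~\ref{thm:main}(b).

For $r\ge4$, choose four indices whose frequencies are independent in $\R/\pi\Q$. The Lie algebra of $G_0$ projects onto these four coordinates. Let $\iota$ be a right inverse of this projection. If exactly these four amplitudes are non-zero, Proposition~\ref{prop:four} provides a point in each torus of $G$ that is rigid with respect to $\iota$. At this point the derivatives of $\fU$ are real-linear in $A$. By Lemma~\ref{lem:rigid}(a), the point is rigid for all $A$ outside the zero set of a non-zero real polynomial. There are finitely many tori, so Proposition~\ref{prop:crit} gives the claim. Cases (i)--(iii) are verified in Appendix~\ref{app}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kam}}

We use the KAM theorem for maps in the following form; see \cite[Appendix 8]{Arn} and \cite{Sha}.

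\begin{quote}
Let $B\subset\R^N$ be a ball, and let $F_*(\theta,I)=(\theta+\omega_*+\Lambda I,I)$ with $\Lambda$ symmetric and invertible. Let exact symplectic real-analytic maps $F_\nu$ converge to $F_*$ uniformly on a complex neighbourhood of $\T^N\times\overline B$. Then, up to a set of measure $o(1)$, $\T^N\times B$ is covered by images of analytic embeddings $E$ of $\T^N$ with $F_\nu\circ E=E(\cdot+\varpi)$ and $\varpi$ Diophantine. Each $E$ differs from a map $\theta\mapsto(\theta,I)$, $I\in B$, by a term that is uniformly $o(1)$ in any fixed $\mathcal C^p$ norm.
\end{quote}

The use of translation symmetry to remove the resonances $\omega_k=\omega_{-k}$ follows Rink's treatment of Fermi--Pasta--Ulam chains \cite{Rink}.

\begin{proof}
\emph{Step 1: normal form.} The time step $F\colon(u^{-1},u^0)\mapsto(u^0,u^1)$ commutes with the spatial shift and preserves $\sum_j\d u_j^{-1}\wedge\d u_j^0$. Use the linear coordinates $A$ of \eqref{eq:modes}. The symplectic form equals $\sum_k\d\theta_k\wedge\d I_k$, where $\theta_k=\arg A_k$ and $I_k=2N\sin(\omega_k)|A_k|^2$. The linearisation $F_0$ multiplies $A_k$ by $\lambda_k$, and the shift multiplies it by $\mu_k$. We have $F=F_0\circ\exp(\mathcal V)$, where $\exp$ denotes the Hamiltonian time-one map and
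\[
\mathcal V=\Delta t^2\sum_j\Big(V(u^0_j)-V(0)-\frac v2(u^0_j)^2\Big).
\]

Consider a monomial $\prod_kA_k^{\alpha_k}\overline{A_k}{}^{\alpha'_k}$ of degree three or four that is invariant under $F_0$ and under the shift. Put $d_k=\alpha_k-\alpha_k'$. By \eqref{eq:nonres}, $d_0=0$ and $d_{-k}=-d_k$. Since $N$ is odd, shift invariance gives
\[
\sum_{k=1}^{(N-1)/2}kd_k\equiv0\pmod N,\qquad\text{where}\quad\sum_{k=1}^{(N-1)/2}|d_k|\le2 .
\]
None of $k$, $2k$ and $k\pm k'$ is divisible by $N$ for distinct $k,k'$ in this range. So $d=0$, and the monomial is a function of the actions.

Birkhoff normalisation with shift-invariant cubic and quartic generating Hamiltonians therefore brings $F$ to the form $F_0\circ\exp(Z)+O(|A|^4)$, with
\[
Z=\tfrac12I^\top\Lambda I=V''''(0)Z_4+V'''(0)^2Z_3 .
\]
Here $Z_3$ arises from removing the cubic terms and depends only on the linearised equation. The form $Z_4$ is the average of $\frac{\Delta t^2}{24}\sum_j(u_j^0)^4$ over the angles:
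\[
Z_4=\frac{N\Delta t^2}4\Big(2\Big(\sum_k|A_k|^2\Big)^2-\sum_k|A_k|^4\Big).
\]
The bracket is a quadratic form in the $|A_k|^2$ with eigenvalues $2N-1$ and $-1$. Hence $\det\Lambda$ is a polynomial of degree $N$ in $V''''(0)$. Its zeros form the exceptional set.

\emph{Step 2: invariant tori.} Rescale the normalised amplitudes by a small factor $\delta$. Let $B$ be a ball of actions with closure in $(0,\infty)^N$. On a complex neighbourhood of $\T^N\times\overline B$ the rescaled map is
\[
F_\delta(\theta,I)=(\theta+\omega+\delta^2\Lambda I,I)+O(\delta^3).
\]
It is exact, because it is symplectic on a ball in the coordinates $A$, on which $\sum_kI_k\d\theta_k$ is smooth. Let $n=\lfloor\delta^{-2}\rfloor$. During $h\le n$ steps the actions move by $O(h\delta^3)=O(\delta)$. On a smaller complex neighbourhood we therefore have
\begin{equation}\label{eq:iter}
F_\delta^h(\theta,I)=(\theta+h\omega+h\delta^2\Lambda I,I)+O(\delta),\qquad0\le h\le n .
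\end{equation}
Every sequence $\delta\to0$ has a subsequence along which $n\omega$ converges in $\T^N$, and the KAM theorem applies to $F_\delta^n$ along it. Thus, as $\delta\to0$, invariant tori $E$ of $F_\delta^n$ cover $\T^N\times B$ up to measure $o(1)$.

A solution starting on such a torus is quasi-periodic on $G=\T^N\times\{0,\ldots,n-1\}\times\Z_N$. The point $(\theta,h,j)$ represents the $j$th mesh point of the state $F_\delta^h(E(\theta))$. The map $T$ increases $j$. The map $S$ increases $h$, except that it sends $(\theta,n-1,j)$ to $(\theta+\varpi,0,j)$.

\emph{Step 3: rigidity.} A stencil is an analytic function of the state. By \eqref{eq:iter} and Cauchy's estimates, the map $\delta^{-1}\fU$ differs on each torus of $G$ from a translate in $\theta$ of
\[
\fU_I(\theta)=\sum_k2|A_k|\,\mathrm{Re}\big(\mathrm e^{\ii\theta_k}e(\lambda_k,\mu_k)\big),\qquad I\in B,
\]
by a term that is uniformly $o(1)$ in any fixed $\mathcal C^p$ norm.

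The waves $(\lambda_k,\mu_k)$ and their inverses are distinct, since $0<\omega_k<\pi$. Varying four of the angles and using Proposition~\ref{prop:four}, we see that $\fU_{I_0}$ has a rigid point for every $I_0\in(0,\infty)^N$. Choose $B$ around $I_0$ so small that one polynomial of Lemma~\ref{lem:rigid}(a) is non-zero at that point for all $I\in\overline B$. For small $\delta$, every torus of $G$ then contains a rigid point of $\delta^{-1}\fU$, and hence of $\fU$. Proposition~\ref{prop:crit} applies.

Finally, any bounded set of rescaled states is covered, up to arbitrarily small measure, by finitely many such sets $\T^N\times B$. The normalising transformation preserves volume and is tangent to the identity. This gives density one at the origin.
\end{proof}

\section{Summary and further directions}\label{sec:sum}

One regular, non-chaotic solution can determine a discrete field theory. On four-dimensional data the Euler--Lagrange equation is overdetermined as an equation for the density, and for four plane waves it leaves only the true theory. This supports the idea behind the wave experiment of \cite{Off}: on that mesh, almost every single solution determines the field equation among analytic densities. Our results assume exact data and unlimited observation time. They give no error bound for the 760 stencils used in that experiment.

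Four frequencies are the exact threshold for local determination. For Definition~\ref{def:det}, two frequencies never suffice, and we do not know whether three can. For the linear wave equation this leaves $N=4,5$ undecided. For nonlinear equations with even $N$, the normal form has further resonant terms, which we have not treated. It would also be interesting to find the thresholds for four-point and vector-valued densities.

\appendix

\section{Independence of the frequencies}\label{app}

\paragraph{Case (i)}
The numbers $\Omega_0,\ldots,\Omega_{\lfloor N/2\rfloor}$ in \eqref{eq:omega} are positive and distinct, and all odd Taylor coefficients of $\arcsin$ are non-zero. By Vandermonde's determinant, every non-trivial integer combination of $\omega_0,\ldots,\omega_{\lfloor N/2\rfloor}$ is a non-constant analytic function of $\Delta t$. It lies in $\pi\Q$ for only countably many $\Delta t$. Outside a countable set we thus have $r=\lfloor N/2\rfloor+1$, and \eqref{eq:nonres} holds.

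\paragraph{Case (ii)}
We use the theorem of Evertse, Schlickewei and Schmidt \cite{ESS}. An equation $\alpha_1x_1+\dots+\alpha_nx_n=1$ with non-zero complex coefficients has at most $\exp((6n)^{3n}(r+1))$ solutions without a vanishing subsum in any subgroup of $(\C^*)^n$ of rank $r$.

The $N$ waves generate a group of rank $r$. Dividing $D=0$ by its term in $\lambda$ gives such an equation with $n\le4$. Its monomials include $\lambda^{-2}$ and $\mu/\lambda$, which determine $(\lambda,\mu)$ up to sign. If a subsum vanishes, the at most five terms of $D$ split into two vanishing groups, one of which has two terms. By Lemma~\ref{lem:curve}(a), this happens for at most $6\binom52=60$ waves. Hence $r\le3$ implies $N\le2\exp(4\cdot24^{12})+60$.

\paragraph{Case (iii)}
Here $c_k:=3200\cos\omega_k=3199-1600\sin^2(\pi k/20)$, so
\[
c_0=3199,\qquad c_5=2399,\qquad c_{10}=1599,\qquad c_4=2199+200\sqrt5 .
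\]
Let $K=\Q(\sqrt5)$. For these four indices $\lambda_k$ generates the quadratic extension $K(\sqrt{-m_k})$, where $m_k=3200^2-c_k^2>0$. We find
\[
m_0=3^4\cdot79,\qquad m_5=3^2\cdot11\cdot89\cdot509,\qquad m_{10}=1601\cdot4799 .
\]
A rational number is a square in $K$ only if it is a rational square or five times one. The primes $79$ and $11$ thus show that the first three extensions are distinct. The norm of $m_4$ is $802001\cdot28949201\equiv10\pmod{17}$, which is not a square. So $m_4$ is not a rational multiple of a square in $K$, and the fourth extension differs from the others.

The Galois group $\mathcal G$ of the compositum over $K$ therefore acts by $g(\lambda_k)=\lambda_k^{\chi_k(g)}$, with four distinct characters $\chi_k\colon\mathcal G\to\{\pm1\}$. Suppose $\prod_k\lambda_k^{n_k}=1$. Apply $g$, raise to the power $\chi_h(g)$, and multiply over $g\in\mathcal G$. Orthogonality of characters gives $\lambda_h^{n_h|\mathcal G|}=1$. But $\lambda_h+\lambda_h^{-1}=c_h/1600$ has non-integral trace, so $\lambda_h$ is not a root of unity. Hence all $n_h$ vanish, and $r\ge4$.

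\begin{thebibliography}{99}

\bibitem{AD} I.~M. Anderson and T. Duchamp. Variational principles for second-order quasi-linear scalar equations. \emph{J. Differential Equations} 51 (1984), 1--47.

\bibitem{Arn} V.~I. Arnold. \emph{Mathematical Methods of Classical Mechanics}. 2nd ed., Springer, 1989.

\bibitem{Ber} D.~N. Bernstein. The number of roots of a system of equations. \emph{Funct. Anal. Appl.} 9 (1975), 183--185.

\bibitem{BM} E. Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{BW} W. Blaschke and P. Walberer. Die Kurven-3-Gewebe h\"ochsten Ranges im $R_3$. \emph{Abh. Math. Sem. Univ. Hamburg} 10 (1934), 180--200.

\bibitem{BHOT} N. Boull\'e, D. Halikias, S.~E. Otto and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470.

\bibitem{BS} S. Boyd and S.~S. Sastry. Necessary and sufficient conditions for parameter convergence in adaptive control. \emph{Automatica} 22 (1986), 629--639.

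\bibitem{ESS} J.-H. Evertse, H.~P. Schlickewei and W.~M. Schmidt. Linear equations in variables which lie in a multiplicative group. \emph{Ann. of Math.} 155 (2002), 807--836.

\bibitem{Ewe} J.-H. Ewering, K. Fla{\ss}kamp, N. Wahlstr\"om, T.~B. Sch\"on and T. Seel. Structure-preserving Gaussian processes via discrete Euler--Lagrange equations. arXiv:2605.06246.

\bibitem{Gub} G. Gubbiotti. On the inverse problem of the discrete calculus of variations. arXiv:1808.09086.

\bibitem{HZZ} Y. He, H. Zhao and Y. Zhong. How much can one learn a partial differential equation from its solution? arXiv:2204.04602.

\bibitem{Hnt} A. H\'enaut. On planar web geometry through abelian relations and connections. \emph{Ann. of Math.} 159 (2004), 425--445.

\bibitem{Hen} M. Henneaux. On the inverse problem of the calculus of variations in field theory. \emph{J. Phys. A} 17 (1984), 75--85.

\bibitem{Minh} H.~Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constr. Approx.} 32 (2010), 307--338.

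\bibitem{OffODE} C. Offen. Machine learning of continuous and discrete variational ODEs with convergence guarantee and uncertainty quantification. arXiv:2404.19626.

\bibitem{Off} C. Offen. Machine learning of discrete field theories with guaranteed convergence and uncertainty quantification. arXiv:2407.07642.

\bibitem{OO} C. Offen and S. Ober-Bl\"obaum. Learning of discrete models of variational PDEs from data. \emph{Chaos} 34 (2024), 013104.

\bibitem{OS} H. Owhadi and C. Scovel. \emph{Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization}. Cambridge University Press, 2019.

\bibitem{Pir} L. Pirio. On the $(n+3)$-webs by rational curves induced by the forgetful maps on the moduli spaces $\mathcal M_{0,n+3}$. arXiv:2204.04772.

\bibitem{Qin} H. Qin. Machine learning and serving of discrete field theories. \emph{Sci. Rep.} 10 (2020), 19329.

\bibitem{Rink} B. Rink. Symmetry and resonance in periodic FPU chains. \emph{Comm. Math. Phys.} 218 (2001), 665--685.

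\bibitem{SBBK} P. Scholl, A. Bacho, H. Boche and G. Kutyniok. Symbolic recovery of differential equations: the identifiability problem. arXiv:2210.08342.

\bibitem{Sha} Z. Shang. A note on the KAM theorem for symplectic mappings. \emph{J. Dynam. Differential Equations} 12 (2000), 357--383.

\bibitem{Shu} Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh and C.-B. Sch\"onlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.

\end{thebibliography}

\end{document}
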